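\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ls}{\Lambda_{\mu}^{\ast}}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{\bf A short proof of the threshold for the expected measure of the convex hull
of random points with i.i.d.\ coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu$ be a Borel probability measure on $\R$, let $\Ls$ be its Cram\'er transform, and let
$K_N$ be the convex hull of $N$ independent random points with law $\mu_n=\mu^{\otimes n}$.
Pafis proved that $\E[\mu_n(K_N)]$ passes from $0$ to $1$ as $\frac1n\ln N$ crosses
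$\E_{\mu}(\Ls)$, provided that $\mu$ is even, admissible and satisfies a tail regularity
assumption called the $\Lambda^{\ast}$-condition. We give a short, self-contained proof.
By rounding coordinates to a finite grid, we reduce the problem to the lower bound in
Cram\'er's theorem on the real line. The argument needs none of the three assumptions and
applies to every fixed $\mu$.
\end{abstract}

\section{Introduction}

Let $\mu$ be a Borel probability measure on $\R$ and let $X,X_1,X_2,\ldots$ be independent random
variables with law $\mu$. We write $\mu_n=\mu^{\otimes n}$ for the law of
$\vec X=(X_1,\ldots,X_n)$. Given independent copies $\vec X_1,\vec X_2,\ldots$ of $\vec X$, set
$$K_N=\conv\{\vec X_1,\ldots,\vec X_N\}\qquad\text{and}\qquad F_n(N)=\E[\mu_n(K_N)].$$
The function $F_n$ is non-decreasing, and the problem is to locate its transition from $0$ to $1$.
For $\delta\in(0,\frac12)$ the upper and lower thresholds are
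\begin{align*}
\varrho_1(\mu_n,\delta)&=\sup\{\varrho: F_n(N)\ls\delta\text{ whenever }N\ls e^{\varrho n}\},\\
\varrho_2(\mu_n,\delta)&=\inf\{\varrho: F_n(N)\gr1-\delta\text{ whenever }N\gr e^{\varrho n}\},
\end{align*}
where $N$ runs over the integers greater than $n$. The threshold is called sharp if
$\varrho_2(\mu_n,\delta)-\varrho_1(\mu_n,\delta)\to0$ as $n\to\infty$ for every such $\delta$.
Its location is expressed through
$$\Lambda_{\mu}(t)=\ln\E(e^{tX}),\qquad \Ls(x)=\sup_{t\in\R}\{tx-\Lambda_{\mu}(t)\},\qquad
T=\E_{\mu}(\Ls)=\int\Ls\,d\mu .$$

Suppose for the moment that $\mu$ is even, and let $x^{\ast}$ be the right endpoint of its support.
In \cite{Pafis}, $\mu$ is called \emph{admissible} if it is not a point mass, $\Lambda_{\mu}$ is
finite near $0$, and one of three conditions holds: $x^{\ast}<\infty$ and $\mu(\{x^{\ast}\})=0$;
or $x^{\ast}=\infty$ and $\Lambda_{\mu}$ is finite everywhere; or $x^{\ast}=\infty$, the set
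$\{\Lambda_{\mu}<\infty\}$ is bounded and $\mu$ is log-concave. The
\emph{$\Lambda^{\ast}$-condition} requires that $-\ln\mu([x,\infty))/\Ls(x)\to1$ as
$x\uparrow x^{\ast}$. Our purpose is to give a simple proof of the main theorem of that paper.

\begin{theorem}[Pafis]\label{th:pafis}
Let $\mu$ be even and admissible, and assume the $\Lambda^{\ast}$-condition. Given
$\delta\in(0,\frac12)$ and $\epsilon\in(0,1)$, there is $n_0(\mu,\delta,\epsilon)$ such that
$$\varrho_1(\mu_n,\delta)\gr(1-\epsilon)T\quad\text{and}\quad
\varrho_2(\mu_n,\delta)\ls(1+\epsilon)T\qquad\text{for all }n\gr n_0.$$
Moreover, the threshold is sharp.
\end{theorem}

The hypotheses will be used only to check that $T>0$. We prove the following more general statement.

\begin{theorem}\label{th:main}
Let $\mu$ be any Borel probability measure on $\R$. Then $0\ls T\ls2$, and for every $\epsilon>0$
and every sequence $(N_n)$ of positive integers:
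\begin{enumerate}
\item[{\rm(a)}] if $N_n\ls e^{(T-\epsilon)n}$ for all $n$, then $F_n(N_n)\to0$;
\item[{\rm(b)}] if $N_n\gr e^{(T+\epsilon)n}$ for all $n$, then $F_n(N_n)\to1$.
\end{enumerate}
If $T>0$, then $\varrho_1(\mu_n,\delta)$ and $\varrho_2(\mu_n,\delta)$ both tend to $T$ for every
$\delta\in(0,\frac12)$.
\end{theorem}

Part (a) is vacuous when $T=0$. In Section~\ref{sec:examples} we apply the theorem to the
$p$-measures and to an admissible measure that fails the $\Lambda^{\ast}$-condition.

The substance of the theorem is (b). To prove it, one has to show that for a typical point $x$
\emph{every} half-space containing $x$ has measure at least $e^{-(T+o(1))n}$. We use two observations.
\begin{enumerate}
\item[(1)] The coordinates of $x$ that lie in a fixed compact interval can be rounded to a finite
grid. They then form a bounded number of blocks, and within each block an average over cyclic
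shifts replaces the unknown normal vector by $\pm(1,\ldots,1)$. Only unweighted sums of i.i.d.\
variables remain.
\item[(2)] Each of the other coordinates costs the logarithm of a tail probability of $\mu$. This
cost is always $\mu$-integrable, so for a typical $x$ its total is a small multiple of $n$. There
is no need to compare it with $\Ls$.
\end{enumerate}

We end the introduction with the earlier work and what we take from it. Dyer, F\"uredi and
McDiarmid \cite{DFM} found the volume threshold for the discrete and the solid cube, and
introduced the use of half-space depth for this problem. Gatzouras and Giannopoulos \cite{GG}
extended their theorem to even compactly supported measures under the $\Lambda^{\ast}$-condition.
Pafis \cite{Pafis} adapted that proof to the framework of \cite{BGP}. The proof in \cite{Pafis}
passes to hyperplanes supporting a sublevel set of the Cram\'er transform, and identifies their
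normals through the inverse of $\Lambda_{\mu}'$. It then divides the coordinates into small,
intermediate and large ones, and treats the intermediate ones by a coordinate-dependent change of
measure and the Berry--Esseen theorem. Brazitikos and Pafis \cite{BP-atomic} added an analysis of
normal cones to cover atoms at $\pm x^{\ast}$, and they use the resulting depth estimate in
\cite{BP-facets}. For log-concave factors, not necessarily identical, Brazitikos and Chasapis
\cite{BC} gave a different proof which also bounds the width of the threshold. That proof relies
on log-concavity, which Theorem~\ref{th:pafis} does not assume.

The proof below needs no supporting hyperplanes, no study of $\Lambda_{\mu}'$ or its inverse, and
no Berry--Esseen theorem. Like Theorem~\ref{th:pafis}, it gives no rate of convergence. Its
auxiliary lemmas are known in substance, and we prove all of them. In particular,
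Lemma~\ref{lem:block} is a crude version of \cite[Lemma~4.3]{GG}, and the cyclic shift argument
behind it goes back, as far as we know, to \cite{DFM} and to B\'ar\'any and P\'or
\cite{Barany-Por}. In \cite{Pafis} that estimate is applied at a single level, to dispose of the
small coordinates. Treating the large coordinates one at a time is also borrowed from
\cite{Pafis} and its predecessors. Our contribution is to apply the estimate at all levels of a
grid, as in (1), and to average the cost of the large coordinates, as in (2). We are not aware of
an earlier proof of Theorem~\ref{th:main} for general $\mu$. For independent coordinates that are
not identically distributed there may be no threshold at all \cite[Theorem~2.5]{BP-atomic}.

\section{Background and auxiliary results}\label{sec:background}

From now on $\mu$ is an arbitrary Borel probability measure on $\R$. The definition of $\Ls$ can
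be written as
\begin{equation}\label{eq:def}
e^{-\Ls(x)}=\inf_{t\in\R}\E\bigl(e^{t(X-x)}\bigr).
\end{equation}
Define
$$m(x)=-\ln\min\bigl\{\mu([x,\infty)),\,\mu((-\infty,x])\bigr\}\qquad\text{and}\qquad
I=\{x\in\R:m(x)<\infty\}.$$
Since both tails are monotone in $x$, the set $I$ is an interval. The integrability of $m$ is
standard; see \cite[Proposition~3.2]{BC} for a stronger statement.

\begin{lemma}\label{lem:m}
We have $0\ls\Ls\ls m$ and $\int m\,d\mu\ls2$. In particular, $\mu(I)=1$ and $0\ls T\ls2$.
The restriction of $\Ls$ to any compact interval $J\subseteq I$ is continuous.
\end{lemma}

\begin{proof}
The infimum in \eqref{eq:def} is at most $1$, and
$\E(e^{t(X-x)})\gr P(t(X-x)\gr0)\gr e^{-m(x)}$ for all $t$. Thus $0\ls\Ls\ls m$.

For $s>0$ the set $\{x:\mu([x,\infty))\ls s\}$, if non-empty, is the union of an increasing
sequence of half-lines $[x,\infty)$ of measure at most $s$. Hence its measure is at most $s$. The
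same holds for the left tail, so $\mu(\{m\gr u\})\ls2e^{-u}$. Integrating over $u>0$ gives
$\int m\,d\mu\ls2$.

Finally, $\Ls$ is convex and lower semicontinuous, being a supremum of affine functions. It is
finite on $J$, and a finite convex function on a compact interval is also upper semicontinuous.
\end{proof}

The only fact about large deviations that we need is the lower bound in Cram\'er's theorem on the
real line. We include the textbook proof (see \cite[Section~2.2.1]{DZ}).

\begin{lemma}[Cram\'er]\label{lem:cramer}
If $Z,Z_1,Z_2,\ldots$ are i.i.d.\ real random variables and $S_k=Z_1+\cdots+Z_k$, then
$$L:=\liminf_{k\to\infty}P(S_k\gr0)^{1/k}\gr\inf_{t\in\R}\E(e^{tZ}).$$
\end{lemma}

\begin{proof}
If $P(Z>0)=0$ or $P(Z<0)=0$, the infimum equals $P(Z=0)$ and the claim is clear. Otherwise, for
all large $R$ the smooth function $g_R(t)=\E(e^{tZ}\mathbf{1}_{\{|Z|\ls R\}})$ tends to infinity as
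$|t|\to\infty$, so it has a minimum point $\tau$. Let $Q$ be a probability under which the $Z_i$
are i.i.d.\ with density $e^{\tau z}\mathbf{1}_{\{|z|\ls R\}}/g_R(\tau)$ with respect to their
original law. Then
$$P(S_k\gr0)\gr g_R(\tau)^k\,e^{-|\tau|\sqrt k}\,Q(0\ls S_k\ls\sqrt k).$$
Under $Q$ the $Z_i$ are bounded and non-constant, and they are centered because $g_R'(\tau)=0$.
By the central limit theorem the last factor has a positive limit, so $g_R(\tau)\ls L$. The
compact sets $\{t:g_R(t)\ls L\}$ are therefore non-empty. They decrease with $R$, so they have a
common point $t$, and monotone convergence gives $\E(e^{tZ})\ls L$.
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

By Fubini's theorem,
\begin{equation}\label{eq:fubini}
F_n(N)=\int_{I^n}P(x\in K_N)\,d\mu_n(x),
\end{equation}
so we may consider one point $x$ at a time. The upper threshold follows from the usual argument
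of \cite{DFM}.

\begin{proof}[Proof of Theorem~\ref{th:main}\,{\rm(a)}]
Let $x\in I^n$ and $v\in\R^n$. If $x\in K_N$, then $\langle v,\vec X_j-x\rangle\gr0$ for some
$j\ls N$. The union bound and Markov's inequality give
$P(x\in K_N)\ls N\prod_{i=1}^n\E(e^{v_i(X-x_i)})$. Taking the infimum over $v$ and using
\eqref{eq:def}, we get
$$P(x\in K_N)\ls N\exp\Bigl(-\sum_{i=1}^n\Ls(x_i)\Bigr).$$
Hence, for $N\ls e^{(T-\epsilon)n}$,
$$F_n(N)\ls\mu_n\Bigl(\Bigl\{x:\sum_{i=1}^n\Ls(x_i)<(T-\epsilon/2)n\Bigr\}\Bigr)+e^{-\epsilon n/2},$$
which tends to $0$ by the weak law of large numbers.
\end{proof}

For the lower threshold we use Tukey's half-space depth
$$\varphi_{\mu_n}(x)=\inf_{v\in\R^n}P\bigl(\langle v,\vec X-x\rangle\gr0\bigr).$$
The next lemma says that deep points are likely to lie in $K_N$. It is a pointwise form of an
estimate from \cite{DFM}. Sharper pointwise bounds were proved by Hayakawa, Lyons and Oberhauser
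\cite{HLO}.

\begin{lemma}\label{lem:hull}
For every $x\in\R^n$ and $N>n$,
$$P(x\notin K_N)\ls N^{n+1}\exp\bigl(-(N-n-1)\varphi_{\mu_n}(x)\bigr).$$
\end{lemma}

\begin{proof}
For $S\subseteq\{1,\ldots,N\}$ with $|S|=n+1$, let $z_S$ be the point of
$\conv\{\vec X_j:j\in S\}$ nearest to $x$. Let $E_S$ be the event that
$\langle x-z_S,\vec X_j-x\rangle<0$ for all $j\in\{1,\ldots,N\}\setminus S$. Conditioning on
$(\vec X_j)_{j\in S}$ shows that $P(E_S)\ls\exp(-(N-n-1)\varphi_{\mu_n}(x))$.

Suppose that $x\notin K_N$ and let $z$ be the point of $K_N$ nearest to $x$. Every $y\in K_N$
satisfies $\langle x-z,y-z\rangle\ls0$, and hence $\langle x-z,y-x\rangle\ls-|x-z|^2<0$. By
Carath\'eodory's theorem $z=z_S$ for some $S$, so $E_S$ occurs. There are at most $N^{n+1}$
choices of $S$.
\end{proof}

It remains to bound the depth from below. We first treat a single block, in which all coordinates
of the point are equal and all weights have the same sign.

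\begin{lemma}\label{lem:block}
Let $a\in I$ and $\zeta>0$. There is $c_a=c_a(\mu,\zeta)\in(0,1]$ such that
$$P\Bigl(\sum_{i=1}^kv_i(X_i-a)\gr0\Bigr)\gr c_a\,e^{-k(\Ls(a)+\zeta)}$$
whenever $k\gr1$ and $v_1,\ldots,v_k$ are all non-negative or all non-positive.
\end{lemma}

\begin{proof}
Write $v_i=\sigma w_i$ with $\sigma\in\{-1,1\}$ and $w_i\gr0$. Put $Z_i=\sigma(X_i-a)$ and
$S_k=Z_1+\cdots+Z_k$. Reading the indices of $w$ modulo $k$, consider the sums
$W_j=\sum_{i=1}^kw_{i+j}Z_i$ for $1\ls j\ls k$. Each has the same law as $\sum_iv_i(X_i-a)$, and
$$W_1+\cdots+W_k=(w_1+\cdots+w_k)S_k.$$
If $S_k\gr0$, then some $W_j$ is non-negative. Therefore
$$P\Bigl(\sum_{i=1}^kv_i(X_i-a)\gr0\Bigr)\gr\frac1k\,P(S_k\gr0).$$
The right-hand side depends on the weights only through $\sigma$. By Lemma~\ref{lem:cramer} and
\eqref{eq:def}, it is at least $e^{-k(\Ls(a)+\zeta)}$ for all large $k$. For the finitely many
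other $k$ it is positive, since $P(S_k\gr0)\gr e^{-km(a)}$.
\end{proof}

Rounding now gives a bound for all points and all directions.

\begin{theorem}\label{th:depth}
Let $J\subseteq I$ be a non-empty compact interval and let $\zeta>0$. Define $\psi=\Ls+2\zeta$ on
$J$ and $\psi=m$ on $I\setminus J$. There is $c=c(\mu,J,\zeta)>0$ such that, for all $n\gr1$ and
$x\in I^n$,
$$\varphi_{\mu_n}(x)\gr c\,\exp\Bigl(-\sum_{i=1}^n\psi(x_i)\Bigr).$$
\end{theorem}

\begin{proof}
By uniform continuity there is a finite set $G\subseteq J$, containing the endpoints of $J$, such
that $\Ls$ varies by at most $\zeta$ on each closed interval between consecutive points of $G$.
Set $c=\prod_{a\in G}c_a^2$.

Fix $x\in I^n$ and $v\in\R^n$. For each $i$ with $x_i\in J$, let $a_i$ be $x_i$ rounded up to $G$
if $v_i\gr0$, and rounded down to $G$ if $v_i<0$. In both cases
\begin{equation}\label{eq:round}
v_i(X_i-x_i)\gr v_i(X_i-a_i)\qquad\text{and}\qquad\Ls(a_i)+\zeta\ls\psi(x_i).
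\end{equation}
Group these indices into blocks according to the value of $a_i$ and to whether $v_i\gr0$ or
$v_i<0$. Each $a\in G$ gives at most two blocks. For such a block $B$, Lemma~\ref{lem:block} and
\eqref{eq:round} yield
$$P\Bigl(\sum_{i\in B}v_i(X_i-x_i)\gr0\Bigr)\gr P\Bigl(\sum_{i\in B}v_i(X_i-a)\gr0\Bigr)
\gr c_a\exp\Bigl(-\sum_{i\in B}\psi(x_i)\Bigr).$$
For each $i$ with $x_i\notin J$, the definition of $m$ gives
$$P\bigl(v_i(X_i-x_i)\gr0\bigr)\gr e^{-m(x_i)}=e^{-\psi(x_i)}.$$
The events on the left of the last two displays involve disjoint sets of coordinates, so they are
independent. If all of them occur, then $\langle v,\vec X-x\rangle\gr0$. Multiplying their
probabilities proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}\,{\rm(b)}]
Let $\zeta=\epsilon/5$. Since $m$ is $\mu$-integrable and $I$ is the union of an increasing
sequence of compact intervals, we can choose $J$ with $\int_{I\setminus J}m\,d\mu\ls\zeta$. The
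function $\psi$ of Theorem~\ref{th:depth} then satisfies $\int_I\psi\,d\mu\ls T+3\zeta$. By the
weak law of large numbers, the sets
$$A_n=\Bigl\{x\in I^n:\sum_{i=1}^n\psi(x_i)\ls(T+4\zeta)n\Bigr\}$$
satisfy $\mu_n(A_n)\to1$. By Theorem~\ref{th:depth}, $\varphi_{\mu_n}\gr ce^{-(T+4\zeta)n}$ on $A_n$.

As $F_n$ is non-decreasing, it is enough to consider $N=\lceil e^{(T+5\zeta)n}\rceil$. For large
$n$ we have $N-n-1\gr N/2$ and $N^{n+1}\ls e^{Cn^2}$, with $C$ independent of $n$. Now
\eqref{eq:fubini} and Lemma~\ref{lem:hull} give
\[
1-F_n(N)\ls1-\mu_n(A_n)+\exp\Bigl(Cn^2-\frac c2\,e^{\zeta n}\Bigr)\longrightarrow0.\qedhere
\]
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{th:main}]
The bounds on $T$ are in Lemma~\ref{lem:m}. Suppose that $T>0$, fix $\epsilon\in(0,T)$, and set
$N^-=\lfloor e^{(T-\epsilon)n}\rfloor$ and $N^+=\lceil e^{(T+\epsilon)n}\rceil$. For large $n$
both integers exceed $n$, and (a) and (b) give $F_n(N^-)\ls\delta<1-\delta\ls F_n(N^+)$. By
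monotonicity, $\varrho_1(\mu_n,\delta)$ and $\varrho_2(\mu_n,\delta)$ both lie between
$\frac1n\ln N^-$ and $\frac1n\ln N^+$. These bounds tend to $T-\epsilon$ and $T+\epsilon$, and
$\epsilon$ is arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pafis}]
If $\mu$ is even and $\Lambda_{\mu}$ is finite near $0$, then $\E(X)=0$ and
$\Lambda_{\mu}(t)=O(t^2)$ as $t\to0$. Hence $\Ls(x)>0$ for all $x\neq0$. Since $\mu$ is not a
point mass, $T>0$. By Theorem~\ref{th:main} both thresholds tend to $T$, which gives all the
assertions.
\end{proof}

\section{Threshold for the $p$-measures and other examples}\label{sec:examples}

\paragraph{The $p$-measures.}
For $p\gr1$ let $\nu_p$ have density $e^{-|x|^p}/(2\Gamma(1+1/p))$. This measure is even and has
an exponential moment, so $\E_{\nu_p}(\Lambda_{\nu_p}^{\ast})>0$ as in the last proof. By
Theorem~\ref{th:main}, the measures $\nu_p^{\otimes n}$ have a sharp threshold at this value.
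This is the application given in \cite[Section~4]{Pafis}. The asymptotic analysis carried out
there, which verifies the $\Lambda^{\ast}$-condition for $\nu_p$, is no longer needed for it.

\paragraph{A measure without the $\Lambda^{\ast}$-condition.}
Let $\mu$ give mass $b\exp(-4^k)$ to each of the points $\pm2^k$, $k\gr0$, where $b$ is a
normalizing constant. Then $\mu$ is even and $\Lambda_{\mu}$ is finite everywhere, so $\mu$ is
admissible. At $y_k=\frac12(2^k+2^{k+1})$ we have $-\ln\mu([y_k,\infty))=4^{k+1}+O(1)$, while
convexity and Lemma~\ref{lem:m} give
$$\Ls(y_k)\ls\tfrac12\bigl(m(2^k)+m(2^{k+1})\bigr)=\tfrac58\cdot4^{k+1}+O(1).$$
Thus the $\Lambda^{\ast}$-condition fails, but the threshold is still sharp by
Theorem~\ref{th:main}.

\paragraph{Volume thresholds.}
In the proofs of (a) and (b), the law of the point $x$ entered only through the law of large
numbers and the integrability of $m$. So let $\nu$ be any Borel probability measure on $\R$ with
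$\int m\,d\nu<\infty$, where $m$ and $K_N$ are still defined by $\mu$. The same proofs show that
(a) and (b) hold for $\E[\nu^{\otimes n}(K_N)]$, with $\int\Ls\,d\nu$ in place of $T$.

For example, let $\mu$ be even with $0<x^{\ast}<\infty$, and let $\nu$ be uniform on
$[-x^{\ast},x^{\ast}]$. Assume that $\kappa=\int\Ls\,d\nu$ is finite and that the
$\Lambda^{\ast}$-condition holds. Then $m\ls2\Ls+C$ on $(-x^{\ast},x^{\ast})$ for some constant
$C$, so $m$ is $\nu$-integrable. We recover the theorem of \cite{GG} that the normalized expected
volume of $K_N$ has its threshold at $\kappa$, which includes the two cubes of \cite{DFM}.

\end{document}
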